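\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\newcommand{\QED}{\hspace*{\fill}\rule{2.5mm}{2.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof\ }}{\QED\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
{\large \bf Slowest divergence of sample quantiles\\ under $k$-wise independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose the left and right quantiles of a distribution differ at
$p\in(0,1)$. The sample quantile of an i.i.d.\ sample then switches
sides of the gap infinitely often. We show that for every fixed $k$
there is a $k$-wise independent sample from the same distribution
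whose sample quantile switches only $O(\log n)$ times in the first $n$
observations, with a nonrandom bound valid for all $n$. In particular,
a sum of $k$-wise independent fair signs can return to 0 only
$O(\log n)$ times, against order $\sqrt n$ for independent signs. For
every $k\geq4$ the order $\log n$ is optimal: the expected number of
switches is eventually at least $c\sqrt k\log n$, with $c>0$ absolute.
For large $k$ this lower bound also holds almost surely.
\end{abstract}

\section{Introduction}

A distribution function $F$ has a left and a right quantile at
$p\in(0,1)$,
\[lq_F(p)=\inf\{x\,|\,F(x)\geq p\},\qquad rq_F(p)=\inf\{x\,|\,F(x)>p\}.\]
When they differ, the open interval between them has no mass, and we
call it the gap. Let $F_n$ be the empirical distribution function of an
i.i.d.\ sample. Hosseini \cite{hosseini} shows that if there is a gap,
then $lq_{F_n}(p)$ and $rq_{F_n}(p)$ diverge almost surely, with liminf
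$lq_F(p)$ and limsup $rq_F(p)$. This oscillation was studied earlier by
Feldman and Tucker \cite{feldman}. Hosseini views it as an extension of
the fact that a sum of independent fair signs is 0 infinitely often.
For that sum, the number of zeros and the number of sign changes up to
time $n$ are of order $\sqrt n$ \cite[Chapter III]{feller}.

We ask how slow the divergence can be if the observations have
distribution $F$ but are only $k$-wise independent, meaning that any
$k$ of them are independent. Theorem \ref{main} in Section
\ref{section-theory} shows that for each fixed $k\geq4$ the least
possible order of the expected number of switches across the gap is
$\log n$. Its main part is an example, for every $k$, in which the
number of switches between times $n$ and $2n$ is bounded by a constant.
So no fixed degree of independence guarantees a rate faster than
$\log n$. The constant must grow at least like $\sqrt k$; we do not
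determine its exact dependence on $k$.

The closest work we know is by Benjamini, Kozma and Romik \cite{bkr}.
They construct a bounded walk with pairwise independent fair steps and
note that fourth moments rule this out for $k\geq4$. For every $k$ they
also control a $k$-wise independent walk modulo an integer along a
sequence of times. Narayanan \cite{narayanan} studies the maximum of
such walks. Benjamini, Gurel-Gurevich and Peled \cite{bgp} use the
classical moment problem to show that the probability of a positive sum
at a single time is determined up to $O(1/\sqrt k)$. Our lower bounds
apply the same two tools, fourth moments and the moment problem, at many
times. The example has to control the sign of the walk at all times, and
we know of no earlier construction that does this for general $k$.

The example is first built for Brownian motion on a finite grid and then
transferred to the sample. By convexity, a family of paths supports a law
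with the right moments if every nonzero centred polynomial of degree at most $k$ is
negative somewhere on it. Combining this duality with hypercontractivity
is an idea of Austrin and H{\aa}stad \cite{austrin}, also used by
O'Donnell and Zhao \cite{odonnell}. We show (Lemma \ref{repair}) that
the path may be redrawn on a random set of short intervals, provided two
independent copies of that set rarely meet. The intervals near the zeros
of Brownian motion narrowly fail this test, since a planar random walk is
recurrent. We therefore use the lemma twice. The first use shows that a
steep passage through 0 can be made with a single crossing. Once steep
passages are set aside, the remaining zeros are sparse enough for the
second use.

\section{Limit theory for the number of switches}
\label{section-theory}

We begin with three classical results. Throughout, $\xi$ is a standard
normal variable and $h_0,h_1,\dots$ are the Hermite polynomials,
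orthonormal for its law. For a multi-index $\alpha$ we write $h_\alpha$
for the corresponding product in several variables.

\begin{theorem}(Gaussian polynomials):
Let $f$ be a polynomial of degree at most $k$ in independent standard
normal variables. Then $\|f\|_s\leq(s-1)^{k/2}\|f\|_2$ for $s\geq2$, and
\[\operatorname{Var}f\leq\sum_j\|\partial_jf\|_2^2\leq k\|f\|_2^2.\]
\label{gauss-poly}
\end{theorem}
\begin{proof}
For the first claim see \cite[Chapter 5]{janson}. The second follows by
expanding $f$ in the $h_\alpha$, since $h_j'=\sqrt j\,h_{j-1}$.
\end{proof}

\begin{theorem}(Sampling without replacement):
Arrange $s$ ones and $\ell-s$ zeros in uniformly random order, and let
$H_i$ count the ones among the first $i$. If $\ell\to\infty$ and
$s/\ell\to q\in(0,1)$, then the finite-dimensional distributions of
$(H_{\lfloor\ell t\rfloor}-st)/\sqrt{\ell q(1-q)}$, and all their
moments, converge to those of the standard Brownian bridge.
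\label{sampling}
\end{theorem}
\begin{proof}
See \cite[Section 24]{billingsley}. Uniform integrability follows from
the exponential bounds in \cite{hoeffding}.
\end{proof}

\begin{theorem}(Gauss quadrature and the Chebyshev--Markov--Stieltjes
polynomials):
Let $x_1<\dots<x_m$ be the zeros of $h_m$ and put
$w_i=1/\sum_{j<m}h_j(x_i)^2$. Then $Eg(\xi)=\sum_iw_ig(x_i)$ for every
polynomial $g$ of degree at most $2m-1$. For each $i$ there are
polynomials $g^\pm$ of degree at most $2m-2$ with
\[g^-\leq1_{(x_i,\infty)}\leq1_{[x_i,\infty)}\leq g^+\ \mbox{on }\R,
\qquad E(g^+-g^-)(\xi)=w_i.\]
\label{quadrature}
\end{theorem}
\begin{proof}
See \cite[Sections 3.4 and 3.41]{szego}.
\end{proof}

\begin{corollary}
There is an absolute constant $C_0$ such that for $d\geq1$ and
$|t|\leq1$ there are polynomials $g_t^\pm$ of degree at most $d$ with
\[g_t^-\leq1_{(t,\infty)}\leq1_{[t,\infty)}\leq g_t^+,
\qquad E(g_t^+-g_t^-)(\xi)\leq C_0/\sqrt d.\]
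\label{sandwich}
\end{corollary}
\begin{proof}
Take the largest odd $m$ with $2m-2\leq d$. Then 0 is a zero of $h_m$.
Its weight is $O(m^{-1/2})$, because $h_{2j}(0)^2=\binom{2j}{j}4^{-j}$.
With $g^\pm$ for this zero, put $g_t^\pm(x)=g^\pm((x-t)/\sqrt2)$. The
density of $(\xi-t)/\sqrt2$ is at most $\sqrt{2e}$ times that of $\xi$.
\end{proof}

Now let $0<p<1$ and $lq_F(p)<rq_F(p)$, and let each of $X_1,X_2,\dots$
have distribution $F$. Put $q=1-p$, $\sigma=\sqrt{pq}$ and
\[Y_i=1\{X_i\geq rq_F(p)\},\qquad Z_n=\frac1\sigma\sum_{i=1}^n(Y_i-q).\]
This is the reduction used in \cite{hosseini}. We have $P(Y_i=1)=q$, and
almost surely no observation falls in the gap. Hence $lq_{F_n}(p)$ is to
the left of the gap if $Z_n\leq0$, and to its right otherwise. The same
holds for $rq_{F_n}(p)$ with the condition $Z_n<0$.

\begin{definition}
A switch occurs at time $i\geq2$ if $lq_{F_{i-1}}(p)$ and $lq_{F_i}(p)$
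are on different sides of the gap. A contact occurs at time $i\geq1$ if
$Z_{i-1}Z_i\leq0$. We write $N_n$ and $T_n$ for the numbers of switches
and contacts up to time $n$.
\end{definition}

We use only two facts about $N_n$: that $N_n\leq T_n$, and that
$N_t>N_s$ whenever $s<t$ and $Z_sZ_t<0$. Both remain true if switches
are defined by the right sample quantile, and so does the next theorem.
For fair signs and $p=1/2$, $Z_n$ is the sum of the signs and each return
to 0 is a contact.

\begin{theorem} (Quantile Switching Theorem)
There are absolute constants $c>0$ and $k_0$ such that the following
hold whenever $0<p<1$ and $lq_F(p)<rq_F(p)$.
\begin{enumerate}[a)]
\item If $k\geq k_0$, every $k$-wise independent sequence with marginal
$F$ satisfies
\[\liminf_{n\to\infty}\frac{N_n}{\log n}\geq c\sqrt k,\quad a.s.\]
\item If $k\geq4$, every $k$-wise independent sequence with marginal $F$
satisfies
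\[\liminf_{n\to\infty}\frac{EN_n}{\log n}\geq c\sqrt k.\]
\item For every $k$ there are a constant $C=C(k,p)$ and a $k$-wise
independent sequence with marginal $F$ such that, almost surely, for all
$n\geq2$,
\[T_{2n}-T_n\leq C\qquad\mbox{and}\qquad N_n\leq T_n\leq C\log n.\]
\end{enumerate}
\label{main}
\end{theorem}

\begin{proof}
\begin{enumerate}[a)]
\item Apply Corollary \ref{sandwich} with $d=\lfloor k/4\rfloor$ and put
$\delta=240C_0/\sqrt d$. Since $P(\xi\geq-1)<0.85$, we can choose $k_0$
so that $\delta\leq1$ and $Eg_{-1}^+(\xi)\leq0.9$. The polynomial
\[R(z,w)=(g_0^--g_\delta^+)(z)-(g_0^+-g_\delta^-)(z)\,g_{-1}^+(w)\]
has degree at most $k/2$ and satisfies
$R(z,w)\leq1\{0<z<\delta,\ w<-1\}$. If $\xi'$ is an independent copy of
$\xi$, then
\[ER(\xi,\xi')\geq0.1\,P(0<\xi<\delta)-3.8\,C_0/\sqrt d\geq\delta/60,\]
because $P(0<\xi<\delta)\geq\delta/3$. Let
$t_j=\lfloor(1+4\delta^2)^j\rfloor$. There is $j_0$ such that
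$t_{j+1}-t_j\geq\delta^2t_j$ for $j\geq j_0$. For these $j$ put
\[R_j=R\left(\frac{Z_{t_j}}{\sqrt{t_j}},
\frac{Z_{t_{j+1}}-Z_{t_j}}{\sqrt{t_{j+1}-t_j}}\right).\]
Then $R_j\leq1\{Z_{t_j}>0>Z_{t_{j+1}}\}\leq N_{t_{j+1}}-N_{t_j}$.

The means and covariances of the $R_j$ involve only polynomials of
degree at most $k$ in the $Y_i$. So we may compute them as if the $Y_i$
were independent. This gives $ER_j\to ER(\xi,\xi')$. For $i<j$, replace
the first argument of $R_j$ by $(Z_{t_j}-Z_{t_{i+1}})/\sqrt{t_j}$. The
result is independent of $R_i$ and differs from $R_j$ by
$O(\sqrt{t_{i+1}/t_j})$ in $L^2$. The covariances therefore decay
geometrically, and $\sum_{j=j_0}^JR_j$ has variance $O(J)$. By
Chebyshev's inequality and the Borel--Cantelli Lemma,
$J^{-1}\sum_{j=j_0}^JR_j\to ER(\xi,\xi')$ almost surely as $J$ runs through the
squares. Since $N_n$ is nondecreasing,
\[\liminf_{n\to\infty}\frac{N_n}{\log n}\geq
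\frac{\delta/60}{\log(1+4\delta^2)}\geq\frac1{240\,\delta}\geq c\sqrt k,
\quad a.s.\]

\item By (a) and Fatou's Lemma, it is enough to find a positive absolute
lower bound for $k=4$. Let $W_j=2^{-j/2}Z_{2^j}$. Then
$EW_iW_j=2^{-|i-j|/2}$ and $EW_j^4\to3$. By H\"older's inequality,
$E|W_j|\geq(EW_j^4)^{-1/2}\geq1/2$ for large $j$. Take 96 consecutive
large indices. Let $V_1$ be the average of their $|W_j|$, and let $V_2$
be the absolute value of the average of their $W_j$. Then
$EV_1\geq1/2$, $EV_1^2\leq1$ and $EV_2^2\leq6/96$. Hence
\[1/4\leq E(V_1-V_2)\leq P(V_1\neq V_2)^{1/2}.\]
If $V_1\neq V_2$, two of these $W_j$ have strictly opposite signs. So
each such group of indices contributes at least $1/16$ to the expected
number of switches.

\item The proof is given after Lemma \ref{blocks}.
\end{enumerate}
\end{proof}

For the rest of the paper $p$ and $k$ are fixed. Increasing $k$ if
necessary, we assume it is odd. A word $y\in\{0,1\}^\ell$ and a starting
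point $z$ define a path with steps $(y_i-q)/\sigma$. All lengths $\ell$
will be powers of two.

\begin{definition}
Two laws on $\{0,1\}^\ell$ are equivalent if they give the same mean to
every polynomial of degree at most $k$. A discrete bridge from $z$ to
$z'$ is the uniform law on the words whose path goes from $z$ to $z'$.
Its state is $(z,z')/\sqrt\ell$.
\end{definition}

There are two ways to produce equivalent laws.
\begin{enumerate}[(i)]
\item Cut the word into blocks, and suppose that given the block sums the
blocks are independent discrete bridges. Then the law of the block sums
may be replaced by any law on their possible values with the same joint
moments up to degree $k$. Indeed, in a block of length $\ell$ and sum
$s$, a product of $j$ distinct letters has mean
$\binom sj/\binom\ell j$, a polynomial of degree $j$ in $s$.
\item In a mixture of product laws, any factor may be replaced by an
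equivalent law.
\end{enumerate}
Matching moments at each split of a binary tree, as in part (b) below,
is a device also used by P\v{a}tra\c{s}cu and Thorup \cite{patrascu}.

\begin{lemma}
There are constants $\theta>0$ and $v_0,A_0,A\geq1$, depending only on
$k$ and $p$, with the following properties.
\begin{enumerate}[a)]
\item Let $H$ be a finite sum of independent Bernoulli variables with
standard deviation $v\geq v_0$. Its first $k$ moments are matched by a
law on those of its possible values $h$ for which
$\theta v\leq|h-EH|\leq A_0v$.
\item Every discrete bridge of length $\ell$ is equivalent to a law on
paths with the same endpoints that stay within $A\sqrt\ell$ of the
straight line joining those endpoints.
\end{enumerate}
\label{tube}
\end{lemma}

\begin{proof}
a) The $j$th cumulant of $(H-EH)/v$ is $O(v^{2-j})$ for $j\geq3$, so its
moments tend to those of $\xi$, uniformly as $v\to\infty$. Every integer
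within $v^2$ of $EH$ is a possible value of $H$. Take the quadrature of
Theorem \ref{quadrature} with $k+1$ nodes. None of them is 0, as $k+1$ is
even. Move each node to the nearest possible value of $(H-EH)/v$, and
solve the Vandermonde system for weights that match the moments of
orders $0,\dots,k$. These weights tend to the $w_i$, so they are
positive for large $v$.

b) Suppose the word has $s$ ones, of which $H$ are in the first half.
The variable $H$ is hypergeometric, so it has the law of a sum of
independent Bernoulli variables \cite{pitman}. Its variance
$v^2=s(\ell-s)/(4(\ell-1))$ lies between $\min(s,\ell-s)/8$ and $\ell$.
If $v\geq v_0$, replace its law using (a) and rule (i). If $v<v_0$, then
already $|H-s/2|\leq4v_0^2$. In both cases the midpoint of the path is
within $A_1\sqrt\ell$ of the line, where $A_1=\max(A_0,4v_0^2)/\sigma$.
Repeat in each half, using rule (ii). The total displacement is at most
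$A_1\sqrt\ell\sum_{j\geq0}2^{-j/2}$, so $A=4A_1$ works.
\end{proof}

We now pass to continuous time. Let $Q_x$ be the law of Brownian motion
$B$ on $[0,1]$ started at $x$, and let $Q_{a,b}$ be the law of the
Brownian bridge from $a$ to $b$. For a dyadic interval $I=[u,v]$, define
the state and the coordinate of $I$ to be
\[\frac{(B_u,B_v)}{\sqrt{|I|}}\qquad\mbox{and}\qquad
\xi_I=\frac{2B_{(u+v)/2}-B_u-B_v}{\sqrt{|I|}}.\]
As in L\'evy's construction, the $\xi_I$ are independent standard normal
variables under both laws. Under $Q_x$ we count $B_1-x$ as one more
independent coordinate. The values of $B$ on a grid
$2^{-d}\Z\cap[0,1]$ are affine functions of finitely many coordinates.
The next definition involves a number $K\geq A$, to be fixed in Lemma
\ref{steep}.

\begin{definition}
A state $(a,b)$ is safe if $ab>0$ and $|a|,|b|>A$. It is steep if $ab<0$
and $|a|,|b|\in(K,3K)$. A pattern $\pi$ is a partition of $[0,1]$ into
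finitely many dyadic intervals, called pieces, with a value at each of
their endpoints, called nodes. It is clean if the state of every piece
is safe or steep. We write $E_\pi$ for expectation when these values are
joined by independent Brownian bridges.
\end{definition}

A pattern arises from $[0,1]$ by repeated halving. Under $E_\pi$, the
coordinates of the intervals that were halved are fixed, and the other
$\xi_I$ are still independent standard normal variables.

\begin{definition}
Let $Q$ be $Q_x$ or $Q_{a,b}$. A family of patterns surrounds $Q$ if its
members take the end values that $Q$ fixes, and there is a grid
containing all their nodes with the following property. For every
polynomial $f$ of degree at most $k$ in the grid values with $E_Qf=0$ and
$E_Qf^2=1$, some member $\pi$ has $E_\pi f<0$.
\end{definition}

Our aim is to surround $Q_x$ by clean patterns. We first show how to
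redraw the path cleanly on one interval while keeping its Hermite moments
moderate. It matters that the bound below does not involve $K$.

\begin{lemma}
Let $L\geq2$ be an integer with $A\leq K\leq2^L$, and let
$|a|,|b|\in[2^{-L},L]$. There is a random clean pattern $\pi$ with end
values $a,b$ and nodes in $2^{-6kL}\Z$, having exactly one steep piece if
$ab<0$, such that
\[\sum_{|\alpha|\leq k}\big(E\,E_\pi h_\alpha\big)^2\leq\Lambda^2,
\qquad\Lambda=CL^{2k}.\]
Here $h_\alpha$ is a function of the coordinates $\xi_I$, and $C\geq1$
depends only on $k$ and $A$. The pattern takes finitely many values and
depends measurably on $(a,b)$.
\label{local}
\end{lemma}

\begin{proof}
Put $d=6kL$. If $ab>0$, let $\Gamma=\{0,1\}$ and let $\psi$ be linear
with end values $a,b$. If $ab<0$, choose $W$ uniformly among the
$2^{d-3}$ dyadic intervals of length $4\cdot2^{-d}$ in $[1/4,3/4]$. Let
$J$ be the second quarter of $W$ and $\tau$ the midpoint of $J$. In this
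case let $\Gamma=\{0,\tau,1\}$, and let $\psi$ interpolate linearly
between the values $a,0,b$ at these points. In both cases put
\[\varphi(t)=\psi(t)+2A\operatorname{sign}(\psi(t))\sqrt{\dist(t,\Gamma)}.\]
Starting from $[0,1]$, halve an interval $I$ whenever $|I|>2^{-d}$ and
$\dist(I,\Gamma)<|I|$. At most $12d$ intervals are halved. Let $\pi'$ be
the resulting partition with the values of $\varphi$. Since
$|\varphi(t)-\varphi(s)|\leq CL\sqrt{|t-s|}$, all fixed coordinates of
$\pi'$ are at most $CL$ in absolute value.

Every piece $I$ other than $J$ is safe. Indeed, $\varphi$ has one sign on
$I$. If an endpoint $t$ of $I$ is 0 or 1, then $|I|=2^{-d}$ and
$|\varphi(t)|\geq2^{-L}>A\sqrt{|I|}$. Otherwise
$\dist(t,\Gamma)\geq|I|/2$, so $|\varphi(t)|\geq A\sqrt{2|I|}$.

Write $u(\pi)=(E_\pi h_\alpha)_{|\alpha|\leq k}$. Suppose a pattern fixes
at most $12d$ coordinates, each bounded by $R\geq1$. Then $u(\pi)$ has at
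most $(12d+1)^k$ nonzero entries, and its Euclidean norm satisfies
\begin{equation}
\|u(\pi)\|\leq CL^kR^k.\label{norm}
\end{equation}
Thus $\|u(\pi')\|\leq CL^{2k}$, which settles the case $ab>0$.

If $ab<0$, form $\pi$ from $\pi'$ by changing the values at the ends of
$J$ to $\pm2K\sqrt{|J|}$, keeping their signs. Now $J$ is steep. Its
neighbouring pieces are the first and third quarters of $W$, and they
remain safe because $2K>A$. Only the coordinates of $W$ and of its two
halves have changed, and they are at most $C2^L$ in absolute value. By
(\ref{norm}), $\Delta_W=u(\pi)-u(\pi')$ has norm at most $CL^k2^{kL}$.
Its entry at $\alpha$ vanishes unless $\alpha$ involves one of those
three coordinates. For each $\alpha$ this happens for at most $k$ choices
of $W$. By the Cauchy--Schwarz inequality,
\[\|E\Delta_W\|^2\leq k\,2^{3-d}\max_W\|\Delta_W\|^2\leq CL^{2k}.\]
Hence $\|Eu(\pi)\|\leq E\|u(\pi')\|+\|E\Delta_W\|\leq CL^{2k}$.
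\end{proof}

Next we redraw the path on a random set of intervals. Let $B$ have law
$Q_x$ or $Q_{a,b}$, denoted by $Q$, and let $K,L,\Lambda$ be as in Lemma
\ref{local}. Let $M=2^m$ with $m\geq2$, and call the dyadic intervals of
length $1/M$ cells. Suppose a rule marks some dyadic intervals with
lengths in $[1/M,1/2]$, looking only at the length and the state of each.
Suppose also that both entries of the state of a marked cell have
absolute value in $[2^{-L},L]$. Let $\mathcal H$ be the set of maximal
marked intervals, and let $U$ be the set of cells belonging to
$\mathcal H$.

We work on the grid of mesh $2^{-m-6kL}$. Let $\pi_0$ be the pattern
whose pieces are the members of $\mathcal H$ and the grid intervals
outside them, with the values of $B$ at the nodes. Form $\pi_1$ by
inserting in each cell of $U$, independently, a rescaled pattern from
Lemma \ref{local}. With $U'$ an independent copy of $U$, put
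\[\rho=\sup_tP(t\mbox{ lies in a marked interval}),\qquad
\Theta=E|U\cap U'|^k.\]

\begin{lemma}
There is $\epsilon_k\in(0,1)$, depending only on $k$, with the following
property. If $G$ is an event determined by $\pi_0$, and
\[P(G^c)\leq\epsilon_k,\qquad\rho\leq\epsilon_k,\qquad
(m\Lambda)^{4k}\Theta\leq\epsilon_k,\]
then the patterns $\pi_1$ that can arise on $G$ surround $Q$.
\label{repair}
\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $k$ in the grid values, with
$Ef=0$ and $\|f\|_2=1$. Regard it as a polynomial in the coordinates.
Call $\xi_J$ hidden if $J$ is contained in a member of $\mathcal H$. For
a fixed family $H$, the event $\{\mathcal H=H\}$ depends only on values
of $B$ outside the interiors of the members of $H$. These values do not
involve any $\xi_J$ with $J$ contained in a member of $H$. So, given
$\pi_0$, the hidden coordinates are independent standard normal variables
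and the other coordinates of $f$ are known. Put
\[f_0=E(f\,|\,\pi_0)=E_{\pi_0}f,\qquad f_1=E(E_{\pi_1}f\,|\,\pi_0).\]
Apply the variance bound of Theorem \ref{gauss-poly} given $\pi_0$, and
then the Cauchy--Schwarz inequality. This gives
\begin{equation}
\|f-f_0\|_2^2\leq\sum_JE\big[(\partial_Jf)^2\,1\{\xi_J\mbox{ hidden}\}\big]
\leq\sqrt\rho\sum_J\|\partial_Jf\|_4^2\leq k3^k\sqrt\rho.
\label{hide}
\end{equation}

We now compare $f_1$ with $f_0$. Let $S$ range over the nonrandom sets of
cells with $1\leq|S|\leq k$. Expand $f=\sum_\beta f_{S,\beta}h_\beta$ in
the coordinates $\xi_J$ with $J$ contained in a cell of $S$. The
$f_{S,\beta}$ are polynomials in the other coordinates. Let
$\mathcal B(S)$ be the set of $\beta$ that involve every cell of $S$, and
put
\[g_S=\Big(\sum_{\beta\in\mathcal B(S)}f_{S,\beta}^2\Big)^{1/2}.\]
A Hermite term of $f$ involves at most $k$ cells, so it contributes to at
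most $2^k$ of the $g_S$. This gives the first of the bounds
\begin{equation}
\sum_S\|g_S\|_2^2\leq2^k,\qquad\|g_S\|_m\leq m^{k/2}\|g_S\|_2.
\label{gS}
\end{equation}
The second follows from the triangle inequality in $L^{m/2}$ and Theorem
\ref{gauss-poly}.

Condition on $\pi_0$. For $I\in U$, let $\gamma_I$ and $\nu_I$ denote
integration of the coordinates inside $I$ under their original and their
redrawn law. The operator $\nu_I-\gamma_I$ annihilates Hermite terms that
do not involve $I$, and agrees with $\nu_I$ on the others. Expanding
$\prod_{I\in U}(\gamma_I+(\nu_I-\gamma_I))$, we get
\[f_1-f_0=\sum_{S\subset U}\ \sum_{\beta\in\mathcal B(S)}
E(f_{S,\beta}\,|\,\pi_0)\prod_{I\in S}\nu_Ih_{\beta_I},\]
where $\beta_I$ is the part of $\beta$ inside $I$. By Lemma \ref{local}
and the Cauchy--Schwarz and Jensen inequalities, the inner sum is at most
$\Lambda^kE(g_S\,|\,\pi_0)$ in absolute value. Write
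$p_S=P(S\subset U)$. H\"older's inequality and (\ref{gS}) give
\[E|f_1-f_0|\leq\Lambda^k\sum_Sp_S^{1-1/m}\|g_S\|_m
\leq\Lambda^k(2m)^{k/2}\Big(\sum_Sp_S^{2-2/m}\Big)^{1/2}.\]
There are at most $M^k=2^{mk}$ sets $S$, and
$\sum_Sp_S^2=\sum_SP(S\subset U\cap U')\leq\Theta\leq1$. By H\"older's
inequality again,
$\sum_Sp_S^{2-2/m}\leq2^k\Theta^{1-1/m}\leq2^k\Theta^{1/2}$. Hence
\begin{equation}
E|f_1-f_0|\leq2^k(m\Lambda)^k\Theta^{1/4}\leq2^k\epsilon_k^{1/4}.
\label{redraw}
\end{equation}

Finally, $1=\|f\|_2^2\leq\|f\|_1^{2/3}\|f\|_4^{4/3}$ gives
$\|f\|_1\geq3^{-k}$. So the negative part of $f$ has mean at least
$3^{-k}/2$. Suppose $E_\pi f\geq0$ for every pattern $\pi$ that can arise
as $\pi_1$ on $G$. Then $f_1\geq0$ on $G$, and (\ref{hide}) and
(\ref{redraw}) yield
\[3^{-k}/2\leq P(G^c)^{1/2}+E|f-f_1|
\leq\epsilon_k^{1/2}+\big(\sqrt{k3^k}+2^k\big)\epsilon_k^{1/4}.\]
This is false if $\epsilon_k$ is small enough.
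\end{proof}

Our first application is to a steep Brownian bridge. Its zeros occupy a
time interval of length about $K^{-2}$, while the position of that
interval is uncertain on the much larger scale $K^{-1}$.

\begin{lemma}
One can choose $K\geq A$ so that, whenever $ab<0$ and
$|a|,|b|\in[K,3K]$, the law $Q_{a,b}$ is surrounded by a family of clean
patterns, each with exactly one steep piece, of length at most $1/2$.
\label{steep}
\end{lemma}

\begin{proof}
By symmetry take $a>0$. We let $K\to\infty$; all constants below are
independent of $K,a,b$. Put $\lambda=\log K$ and
$L=\lceil13\lambda\rceil$, so that $K\leq2^L$. Choose $M=2^m$ with
$\lambda\leq K/\sqrt M\leq2\lambda$. Then $K\leq M\leq e^{2\lambda}$ for
large $K$. Mark exactly those cells whose state has entries of opposite
signs and absolute values in $[1,L]$. Let $G$ be the event that $|U|=1$
and all other pieces of $\pi_0$ are safe. On $G$, the pattern $\pi_1$ has
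the required form. We check the conditions of Lemma \ref{repair}.

Let $y_i=\sqrt M\,B_{i/M}$. Each $y_{i+1}-y_i$ is normal with mean in
$[-12\lambda,-2\lambda]$ and variance at most 1. Let $O$ be the event
that all these differences lie in $[-13\lambda,-\lambda]$. Then
$P(O^c)\leq2Me^{-\lambda^2/2}$, and $|U|\leq1$ on $O$.

The variable $B_t$ has mean $(a-b)(t_0-t)$ and variance $t(1-t)$, where
$t_0=a/(a-b)\in[1/4,3/4]$. Bound its density when $t\in[1/8,7/8]$, and
use a tail bound otherwise. For $1\leq u\leq L$ and large $K$ we have
$u/\sqrt M\leq1$, and we obtain, with $c_1>0$ absolute,
\begin{equation}
P(|y_i|\leq u)\leq\frac{Cu}{\sqrt M}\,e^{-c_1K^2(i/M-t_0)^2}+e^{-c_1K^2}.
\label{smallball}
\end{equation}
Taking $u=L$ gives $\rho\leq C\lambda^2/K$. Therefore
\[\Theta\leq\rho+2M^kP(O^c)\leq C\lambda^2/K.\]
Since $m\Lambda$ is bounded by a power of $\lambda$, we have
$(m\Lambda)^{4k}\Theta\to0$.

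Summing (\ref{smallball}) over $i$ with $u=\sqrt\lambda$ gives
\[P\big(\min_i|y_i|\leq\sqrt\lambda\big)\leq C\sqrt{\lambda M}/K+o(1)\to0.\]
Suppose $O$ holds and $\min_i|y_i|>\sqrt\lambda$. Then exactly one cell
has a change of sign between its ends, and it is marked. In any other
cell the entries of the state have one sign, with absolute values
$y\geq\sqrt\lambda$ and $y'\geq\lambda$. Given the $y_i$, the probability
that $\sqrt M|B|$ falls to $A$ in that cell is
$e^{-2(y-A)(y'-A)}\leq e^{-\lambda^{3/2}}$, by the reflection principle.
If this happens in none of these cells, all grid intervals inside them
are safe. As $Me^{-\lambda^{3/2}}\to0$, we conclude that $P(G)\to1$.
\end{proof}

Fix this $K$, and put $\eta=\min(\theta,\epsilon_k/4)$. In the second
application, steep intervals are left as they are.

\begin{lemma}
For every $x\neq0$, the law $Q_x$ is surrounded by a family of clean
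patterns whose value at time 1 exceeds $2\eta$ in absolute value.
\label{free}
\end{lemma}

\begin{proof}
We let an integer $r$ tend to infinity; constants may depend on $k,p,x$.
Put $m=r^2$, $M=2^m$ and $L=3m$. Mark the steep dyadic intervals of
lengths $2^{-jr}$, $1\leq j\leq r-1$. Also mark the cells whose state has
both absolute values in $[2^{-L},L]$. Let $G$ be the event that
$|B_1|>2\eta$ and every piece of $\pi_0$ not in $U$ is safe or steep. On
$G$, the pattern $\pi_1$ has the required form. We check the three
conditions of Lemma \ref{repair}.

The density of $B_t$ on $[-|x|/2,|x|/2]$ is bounded uniformly in $t$.
Hence $P(|B_t|\leq y)\leq Cy$ for all $t$ and $y>0$, and
\[\rho\leq C\sum_{j\geq1}2^{-jr/2}+CL/\sqrt M\to0.\]

Let $O$ be the event that the oscillation of $B$ on every dyadic interval
$I$ with $|I|\geq1/M$ is at most $m\sqrt{|I|}$. Then
$P(O^c)\leq8Me^{-m^2/8}$. For large $r$, the probability that
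$\sqrt M|B_{i/M}|<2^{-L}$ for some $i$ is at most $M2^{-L}$. Outside
these two exceptional events, a cell that is not contained in a member of
$\mathcal H$ has an endpoint where $\sqrt M|B|>3m$. Then
$\sqrt M|B|>2m>A$ throughout the cell, so its grid intervals are safe.
Also $P(|B_1|\leq2\eta)\leq2\eta$. Thus $P(G^c)\leq\epsilon_k/2+o(1)$.

It remains to bound $\Theta$. Fix a cell $I$. For $1\leq j\leq r$, let
$I_j=[u_j,v_j]$ be the dyadic interval of length $2^{-jr}$ containing it.
Call $j\leq r-1$ central if $I_{j+1}$ lies in the middle half of $I_j$,
and let $\chi(I)$ be the number of central $j$. For central $j$, let
$D_j$ be the event that
\[\frac{B_{u_{j+1}}-B_{u_j}}{\sqrt{|I_j|}}\quad\mbox{and}\quad
\frac{B_{v_j}-B_{v_{j+1}}}{\sqrt{|I_j|}}\quad
\mbox{both lie in }\Big(\frac{3K}2,\frac{5K}2\Big).\]
These two variables are independent, centred and normal, with variances
in $[1/4,1]$. So $P(D_j)\geq\kappa$, where $\kappa>0$ depends only on
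$K$. The $D_j$ involve disjoint increments inside $I_1$. Hence they are
mutually independent, and all increments inside $I_1$ are independent of
$B_{u_1}$.

Suppose $O$ holds, $I\in U$ and $r$ is large. Then $u_1>0$, since on
$[0,2^{-r}]$ we have $|B|\geq|x|-m2^{-r/2}>L/\sqrt M$. Moreover, on
$I_{j+1}$,
\[|B|\leq L/\sqrt M+m\sqrt{|I_{j+1}|}\leq4m2^{-r/2}\sqrt{|I_j|}
\leq\tfrac12K\sqrt{|I_j|}.\]
If $D_j$ occurred, $I_j$ would be steep and hence marked, contradicting
the maximality of $I$. So no $D_j$ occurs. In addition,
$|B_{u_r}|\leq L/\sqrt M$. Conditioning on the increments inside $I_1$
and bounding the density of $B_{u_1}$, we obtain
\[P(\{I\in U\}\cap O)\leq\frac L{\sqrt{Mu_1}}\,(1-\kappa)^{\chi(I)}.\]
For each $u_1=i2^{-r}$ there are $M2^{-r}$ cells $I$. If one of them is
chosen uniformly, $\chi(I)$ is binomial with parameters $r-1$ and $1/2$.
Squaring and summing over the cells gives
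\begin{equation}
P(U\cap U'\neq\emptyset)\leq2P(O^c)+L^2(1-\kappa/2)^{r-1}
\sum_{i=1}^{2^r-1}\frac1i\leq Cr^5e^{-\kappa r/2}.
\label{meet}
\end{equation}

Let $B'$ be the independent path that defines $U'$. Then
$|U\cap U'|\leq V$, where $V$ counts the $i\in\{0,\dots,M-1\}$ for which
both $|B_{i/M}|$ and $|B'_{i/M}|$ are at most $L/\sqrt M$. Given both
paths up to time $i/M$, the index $i+j$ is counted with probability at
most $L^2/j$. Ordering the indices in the expansion of $V^{2k}$, we get
\[EV^{2k}\leq(2k)!\Big(1+L^2\sum_{j=1}^M\frac1j\Big)^{2k}\leq Cr^{12k}.\]
By (\ref{meet}) and the Cauchy--Schwarz inequality, $\Theta$ is at most a
fixed power of $r$ times $e^{-\kappa r/4}$. Since $m\Lambda$ is also
bounded by a fixed power of $r$, we have $(m\Lambda)^{4k}\Theta\to0$.
\end{proof}

We now return to words. Because the inequality in the definition of
surrounding is strict, the passage to discrete time can be made with
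moments that match exactly.

\begin{lemma}
Suppose a family of patterns surrounds $Q_{a,b}$. It has a finite
subfamily $\mathcal C$ with the following property. For every
$\epsilon>0$, every discrete bridge of large enough length $\ell$, with
state close enough to $(a,b)$, is equivalent to a mixture of laws
$\mu_\pi$, $\pi\in\mathcal C$, on paths with the same endpoints. Under
$\mu_\pi$:
\begin{enumerate}[1.]
\item for each node $t$ of $\pi$, the position at time $\ell t$, divided
by $\sqrt\ell$, is nonrandom and within $\epsilon$ of the value of $\pi$
at $t$;
\item between these times the path consists of independent discrete
bridges.
\end{enumerate}
The same holds for a family surrounding $Q_x$, with the discrete bridge
replaced by $\ell$ independent Bernoulli$(q)$ letters, the starting point
$z$ having $z/\sqrt\ell$ close enough to $x$, and the endpoint free.
\label{transfer}
\end{lemma}

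\begin{proof}
Let $Q$ be the surrounded law. Consider the grid values other than the
end values fixed by $Q$. Let $\mathbf m(Q)$ and $\mathbf m(\pi)$ be the
vectors of their moments of degrees $1,\dots,k$. Then $\mathbf m(Q)$ is
in the interior of the convex hull of the $\mathbf m(\pi)$. Otherwise a
separating hyperplane would give a nonconstant polynomial $f$ of degree
at most $k$ with $E_\pi f\geq E_Qf$ for all $\pi$. These grid values have
a density under $Q$, so $f$ could be centred and normalised, a
contradiction. By taking a small simplex around $\mathbf m(Q)$, we see
that it is interior to the convex hull of the vectors of a finite
subfamily $\mathcal C$.

Take any sequence of discrete laws as in the statement, with
$\ell\to\infty$ and with states tending to $(a,b)$, or with
$z/\sqrt\ell\to x$. To define $\mu_\pi$, multiply the values of $\pi$ by
$\sqrt\ell$ and round them to the lattice of positions at the
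corresponding times, keeping the prescribed endpoints. The proportion of
ones in each piece tends to $q$, so $\mu_\pi$ exists for large $\ell$.
By Theorem \ref{sampling}, the rescaled moment vector of $\mu_\pi$ on the
grid tends to $\mathbf m(\pi)$. That of the original law tends to
$\mathbf m(Q)$, by the same theorem or by convergence of binomial
moments. So the latter vector is eventually a convex combination of the
former ones. Under all these laws, the grid blocks are independent
discrete bridges given their sums. Rule (i) now gives the equivalence.
Since the sequence was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}
There are constants $\ell_0,\ell_1,C_1$, depending only on $k$ and $p$,
with the following properties.
\begin{enumerate}[a)]
\item A discrete bridge with a safe state is equivalent to a law on paths
with the same endpoints and no contact. For a steep state the same holds
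with at most $\ell_0$ contacts.
\item If $\ell\geq\ell_1$ and $|z|\geq\eta\sqrt\ell$, there are $k$-wise
independent Bernoulli$(q)$ letters $y_1,\dots,y_\ell$ whose path from $z$
always has at most $C_1$ contacts and ends at distance at least
$2\eta\sqrt\ell$ from 0.
\end{enumerate}
\label{blocks}
\end{lemma}

\begin{proof}
a) The safe case is Lemma \ref{tube}(b). For the steep case, apply Lemmas
\ref{steep} and \ref{transfer} at each point of the closure of the set of
steep states. The safe states and the steep states form open sets. So we
can take $\epsilon$ small enough that each piece of the finitely many
patterns keeps its type. The closure is compact. Hence there is $\ell_0$
such that every steep discrete bridge of length $\ell>\ell_0$ is
equivalent to a mixture of products of discrete bridges, where in each
product one factor is steep and of length at most $\ell/2$, and all the
others are safe.

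Now use induction on $\ell$. A path of length at most $\ell_0$ has at
most $\ell_0$ contacts. For $\ell>\ell_0$, use rule (ii) to replace the
safe factors by laws with no contact, and the single steep factor by a
law with at most $\ell_0$ contacts.

b) Put $x_0=A_0+A+2\eta$. If $|z|\geq x_0\sqrt\ell$ and
$\sigma\sqrt\ell\geq v_0$, apply Lemma \ref{tube}(a) to the binomial sum
of the whole word, and then apply Lemma \ref{tube}(b). The path stays
within $(A_0+A)\sqrt\ell$ of $z$, which is enough.

On the compact set $\eta\leq|x|\leq x_0$, use Lemmas \ref{free} and
\ref{transfer}. Take $\epsilon$ small enough to preserve the types of the
pieces and the strict inequality at time 1. A finite subcover gives a
common $\ell_1$ and a common bound on the number of pieces. Apply (a) to
each piece, using rule (ii).
\end{proof}

\begin{proof} (Theorem \ref{main}, part (c))\\
Enlarge $\ell_1$ to a power of two with $\sigma\sqrt{\ell_1}\geq v_0$. By
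Lemma \ref{tube}(a) and rule (i), there are $k$-wise independent
Bernoulli$(q)$ variables $Y_1,\dots,Y_{\ell_1}$ with
$|Z_{\ell_1}|\geq\eta\sqrt{\ell_1}$. Suppose $Y_1,\dots,Y_\ell$ have been
chosen, where $\ell=2^j\ell_1$ and $|Z_\ell|\geq\eta\sqrt\ell$. Given
these variables, draw $Y_{\ell+1},\dots,Y_{2\ell}$ from the law in Lemma
\ref{blocks}(b) with $z=Z_\ell$. This block has at most $C_1$ contacts.
Also $|Z_{2\ell}|\geq2\eta\sqrt\ell\geq\eta\sqrt{2\ell}$, so the
construction continues. An interval $(n,2n]$ meets at most two blocks.
Hence, for all $n\geq2$,
\[T_{2n}-T_n\leq\ell_1+2C_1,\qquad T_n\leq\ell_1+C_1\lceil\log_2n\rceil.\]

Consider a nonempty product of at most $k$ distinct factors $Y_i-q$.
Condition on all blocks before the last block that it meets. The factors
from that last block have a product with conditional mean 0, so the whole
product has mean 0. Therefore the $Y_i$ are $k$-wise independent
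Bernoulli$(q)$ variables.

Finally, given $(Y_i)$, draw the $X_i$ independently. Use $F$ conditioned
on $[rq_F(p),\infty)$ if $Y_i=1$, and $F$ conditioned on
$(-\infty,lq_F(p)]$ if $Y_i=0$. The $X_i$ are $k$-wise independent with
marginal $F$, and their indicators are the given $Y_i$. Thus
$N_n\leq T_n$.
\end{proof}

\end{document}
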